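# The Cost of Eliminating Theoretical Terms from Linear Monadic Logic Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Shapiro's *Model Inference System* (MIS) [10] must be told every predicate that may occur in its conjectures, and it needs an oracle for each. The predicates other than the observed one are called *theoretical terms*. Sakakibara [9] removed this demand for linear monadic logic programs, which compute exactly the rational sets of trees [8]. His algorithm observes one predicate P and invents a theoretical term for each state of a tree automaton. We ask whether these predicates are needed at all once deeper terms are allowed, and what it costs to do without them.

For words the answer is known. By the work of Büchi [2] and of Frazier and Page [6], every regular language is generated by prefix rules without auxiliary symbols. These rules are clauses in P alone with *one* premise. Prefix rules with several premises have been studied for their complexity [7], and Stahl [11] has examined which restricted hypothesis languages gain from invented predicates. In propositional logic, the tautologies of a finite matrix need not be finitely axiomatizable [5], but this concerns formulas with arbitrarily many variables. We know of no earlier result on the number of premises needed for rational sets of trees.

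We show that theoretical terms can always be eliminated, but that for trees the clauses may have to be long.

1. A set accepted by a deterministic tree automaton with n states is computed by a program in P alone with at most n premises per clause. For a fixed alphabet, such a program can be inferred in polynomial time from the oracles of [9].
2. Whenever n−1 is a prime ≥ 5, some such set, over an alphabet depending on n, needs n−1 premises. Moreover, for every k ≥ 2 some rational set needs exactly k premises.
3. Over every fixed alphabet with a constant and a symbol of arity at least 2, the worst case is Θ(n) premises.

The first result is the easy one. It uses the tables of Angluin [1] and Sakakibara, the ordering of states familiar from residual automata [3], and the description of a category by finitely many contexts, as in [4]. The lower bounds are the main contribution. They hold for any number of clauses, with terms of any depth, repeated variables, and variables occurring only in the body. So the theorem on words fails for trees even if "one premise" is relaxed to any fixed number.

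## 2. Tree automaton and pure logic program

Let Γ be a finite ranked alphabet containing a constant, and let $\Gamma^T$ be the set of trees over Γ. A *term* may also contain variables. The depth of a node v is written |v|, and the root has depth 0. A *context* is a tree with exactly one leaf replaced by a hole □. We write e·t for the result of putting t into the hole of e.

**Definition** A *tree automaton* $T_A=(Q,\Gamma,\delta,F)$ is deterministic and complete, and works from the frontier to the root. The state reached on a tree t is δ(t). The tree is *accepted* if δ(t) ∈ F and *rejected* otherwise. The set of accepted trees is called *rational*. We assume that every state is reached by some tree. A state ⊤ ∈ F is an *accepting sink* if every transition with an argument ⊤ has the value ⊤.

**Definition** A *pure logic program* LP over Γ is a finite set of clauses

$$P(t_0)\leftarrow P(t_1),\dots,P(t_k)\qquad(k\ge 0),$$

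where the $t_i$ are arbitrary terms over Γ. It *computes* the set $\{t\in\Gamma^T : P(t)\in\cap M(LP)\}$, where ∩M(LP) is its least model. Its *width* is the largest number k of premises in a clause. The *width* w(L) of a set L is the least width of a pure program computing L.

In this terminology the theorem on words reads as follows.

**Proposition 1** ([2], [6]) If Γ has no symbol of arity at least 2, then w(L) ≤ 1 for every rational L.

*Proof.* Let the automaton have n states, and let e be a context with its hole at depth $2^n$. Two of the $2^n+1$ prefixes of e lead the same set of states to acceptance. Cutting out the part between them gives a shorter context e′ such that e·t ∈ L iff e′·t ∈ L for all t. Take all the clauses P(e·x) ← P(e′·x), and take the members of L of depth less than $2^n$ as facts. ∎

## 3. Pure program of a predicate characterization matrix

Let $T_A$ accept L, and let S contain one tree for each state, called its *representative*. For trees s and t, write s ≼ t if e·s ∈ L implies e·t ∈ L for every context e. This relation depends only on δ(s) and δ(t).

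**Definition** A finite set $E_s$ of contexts is a *test* for s ∈ S if, for every tree t,

$$s\preccurlyeq t\iff e\cdot t\in L\ \text{ for all } e\in E_s .$$

Fix a test for each s ∈ S, and put $E=\{\square\}\cup\bigcup_s E_s$. As in [9], let M be the matrix with columns E, with rows the members of S and the trees $f(s_1,\dots,s_k)$ for $s_i\in S$, and with entry 1 at (t, e) iff e·t ∈ L.

The *constructed pure program* $LP_M$ has the following clauses for each entry 1 at $(f(s_1,\dots,s_k),e)$, where k ≥ 0 and 1 ≤ i ≤ k:

$$(A)\qquad P(e\cdot f(s_1,\dots,s_k))\leftarrow$$

$$(B_i)\qquad P(e\cdot f(s_1,\dots,s_{i-1},x_i,\dots,x_k))\leftarrow P(e\cdot f(s_1,\dots,s_i,x_{i+1},\dots,x_k)),\ \{P(e'\cdot x_i):e'\in E_{s_i}\}.$$

The first premise of $(B_i)$ is omitted when $\delta(s_i)$ is an accepting sink.

For example, let L consist of the binary trees over {a, f} with an even number of leaves. The theoretical term "x has an odd number of leaves" becomes P(f(x,a)), and one of the clauses is P(f(x,y)) ← P(f(a,y)), P(f(x,a)).

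**Theorem 2** The program $LP_M$ computes L.

*Proof.* We first show that L is closed under the clauses. This is clear for (A). Take an instance $x_j=t_j$ of $(B_i)$ whose premises lie in L, and put

$$c=e\cdot f(s_1,\dots,s_{i-1},\square,t_{i+1},\dots,t_k).$$

We have $c\cdot s_i\in L$, either by the first premise or because $\delta(s_i)$ is an accepting sink. The other premises give $s_i\preccurlyeq t_i$. Hence the head $c\cdot t_i$ lies in L.

Conversely, we show by induction on t that P(e·t) is derivable for every e ∈ E with e·t ∈ L. Let $t=f(t_1,\dots,t_k)$, and let $s_i$ represent $\delta(t_i)$. Then (A) is a clause of $LP_M$. For $e'\in E_{s_i}$ we have $e'\cdot t_i\in L$, so $P(e'\cdot t_i)$ is derivable by the induction hypothesis. Starting from (A) and applying $(B_k),\dots,(B_1)$ with $x_j=t_j$, we obtain P(e·t). The case e = □ completes the proof. ∎

**Corollary 3** If $T_A$ has n states, then w(L) ≤ n. If one of them is an accepting sink, then w(L) ≤ n−1.

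*Proof.* For each s′ ∈ S with s ⋠ s′, put into $E_s$ one context e such that e·s ∈ L and e·s′ ∉ L. This is a test with at most n−1 members. If $s_\top$ represents an accepting sink, then $s\preccurlyeq s_\top$ for all s. Hence $|E_s|\le n-2$ for $s\ne s_\top$, while for $s_\top$ the first premise is omitted. ∎

## 4. Rigid term and lower bound on the width

In this section $T_A$ has an accepting sink ⊤. An absorbing designated value also appears in Wroński's matrix without a finite basis [13]. We combine it with a counting argument. A true clause must have a false premise whenever its head is false. We arrange that a premise either reproduces a deep term or is false only rarely.

Let t be a term that contains variables, all of them at depth d. Let λ be a random assignment of states to these variables. For a term W over Γ and the variables of t, let λ(W) be the state reached on W, and put

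$$\rho(W)=\Pr[\lambda(W)\notin F].$$

A *proper node* of t is a node v, other than the root, whose subterm contains a variable. Its *label* $X_v$ is the random state of that subterm.

**Definition** A term W is *inert* if λ(W) is constant and all variables of W occur at depth at least d. It is a *copy* of the proper node v if always $\lambda(W)=X_v$ and all variables of W occur at depth at least d−|v|.

The pair (t, λ) is an *ε-rigid term of depth d* if the following hold.

- (a) ρ(t) = 1.
- (b) $\Pr[X_v\notin F]\le\varepsilon$ for every proper node v.
- (c) If $W=\varphi(W_1,\dots,W_m)$ with φ ∈ Γ, and each $W_i$ is inert or a copy, then W is inert, or W is a copy, or Pr[λ(W) ≠ ⊤] ≤ ε.

Ground terms are inert and variables are copies. Condition (c) holds automatically when all the $W_i$ are inert.

**Lemma 4** Let Γ have a symbol of arity at least 2, and let 0 < ε < 1. If $T_A$ has an ε-rigid term of every depth d ≥ 1, then the set L that it accepts has w(L) ≥ 1/ε.

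*Proof.* Suppose that LP computes L and has width less than 1/ε. Choose d greater than the depth of every term in LP, and take an ε-rigid term (t, λ) of depth d. We first show:

$$\text{if }\rho(W)>\varepsilon,\text{ then } W \text{ is inert, and hence }\rho(W)=1.\tag{1}$$

By (b), W is not a copy. If it is not inert either, take a minimal subterm that is neither inert nor a copy. By (c), this subterm differs from ⊤ with probability at most ε. Since ⊤ is an accepting sink, ρ(W) ≤ ε, a contradiction.

For the variables y of t, choose distinct trees $u_y$, all of the same size and all of state ⊤. To obtain them, start from a tree of state ⊤ that is not a constant. Then apply a fixed large number of contexts, each either f(□,a,…,a) or f(a,□,a,…,a), where f has arity at least 2 and a is a constant.

For a term V, let $\hat V$ be the tree obtained by substituting $u_y$ for each y. For a tree U, let U° be the term obtained by replacing every occurrence of each $u_y$ by y. These occurrences are disjoint, because they have the same size. We have:

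$$\text{if }\rho(V)>0,\text{ then }(\hat V)^\circ=V.\tag{2}$$

Indeed, a subtree of $\hat V$ rooted strictly above or strictly below a variable of V has the wrong size to be some $u_y$. A ground subterm of V cannot be some $u_y$, since V would then always have the state ⊤.

Call a tree *critical* if it equals $\hat V$ for a non-ground term V with ρ(V) = 1. The tree $\hat t$ is critical. Every critical tree has the state ⊤ and so lies in L.

Consider a clause $P(t_0)\leftarrow P(t_1),\dots,P(t_k)$ of LP and a ground substitution σ for all its variables. Suppose that $t_1\sigma,\dots,t_k\sigma\in L$ and that $t_0\sigma=\hat V$ is critical, with V as above. We claim that some premise is critical.

Define σ°(x) = σ(x)° and $V_j=t_j\sigma^\circ$, so that $\hat V_j=t_j\sigma$. By (1) and (2), every occurrence of a tree $u_y$ in $t_0\sigma$ is rooted at depth at least d. It therefore lies inside a tree substituted for a variable of $t_0$. Hence $V_0=(t_0\sigma)^\circ=V$.

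For each value of λ, substitute a tree of state λ(y) for each y in $V_0,\dots,V_k$. This gives a ground instance of the clause whose head is rejected. Since L is closed under the clause, one of its premises is rejected. Thus

$$\rho(V_1)+\dots+\rho(V_k)\ge 1.$$

As kε < 1, we have $\rho(V_j)>\varepsilon$ for some j ≥ 1, and so $\rho(V_j)=1$ by (1). This $V_j$ is not ground, for otherwise $V_j=t_j\sigma\in L$. Hence $t_j\sigma$ is critical, as claimed.

It follows that the non-critical members of L form a set closed under the clauses of LP. This is a proper subset of L, contrary to the minimality of ∩M(LP). ∎

Our first rigid terms come from linear algebra and give exact widths.

**Theorem 5** Let k ≥ 2, and let p ≥ 5 be a prime such that k−1 divides p−1. Over a suitable alphabet, there is a tree automaton with p+1 states, one of them an accepting sink, whose accepted set has width exactly k.

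*Proof.* Put ℓ = (p−1)/(k−1), $Q=\mathbb Z_p\cup\{\top\}$ and F = Q∖{0}. The alphabet has a constant for each element of $\mathbb Z_p$, two ternary symbols f and h, and a unary symbol $g_Z$ for each $Z\subset\mathbb Z_p$ with |Z| = ℓ. For arguments in $\mathbb Z_p$ let

$$f(x,y,z)=x+y\quad\text{if } x+2y-z=0,$$

$$h(x,y,z)=0\quad\text{if } x+y+z=0,\qquad\qquad g_Z(x)=0\quad\text{if } x\in Z.$$

All other transitions of these symbols give ⊤.

*Upper bound.* The context $g_Z(\square)$ rejects exactly the states in Z. A partition of $\mathbb Z_p\setminus\{c\}$ into k−1 sets of size ℓ gives a test for the state c, since only c and ⊤ pass it. A cover of $\mathbb Z_p$ by k such sets gives a test for ⊤. By Theorem 2, the width is at most k.

*The term.* Let t be the complete ternary tree of depth d, with h at the root, f at the other internal nodes, and distinct variables at the leaves. Label the children of the root ξ, η, −ξ−η. Label the children v1, v2, v3 of every other internal node v by

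$$X_{v1}=X_v-\xi_v,\qquad X_{v2}=\xi_v,\qquad X_{v3}=X_v+\xi_v .$$

The parameters ξ, η and $\xi_v$ are independent and uniform in $\mathbb Z_p$. Let λ give each variable the label of its leaf. Then each proper node evaluates to its label, and t evaluates to 0. Each label is a nonzero linear form in the parameters, so it is uniform. Thus (a) and (b) hold with ε = ℓ/p.

*Short relations.* We claim that, up to a scalar factor, the only linear relations with nonzero coefficients among the labels of one, two or three distinct proper nodes are the following:

- (i) the sum of the labels of the children of the root is 0;
- (ii) $X_{v1}+2X_{v2}-X_{v3}=0$;
- (iii) $X_{v1}+X_{v2}-X_v=0$, $\ X_{v2}+X_v-X_{v3}=0$, and $X_{v1}+X_{v3}-2X_v=0$.

Here v ranges over the proper internal nodes.

The claim holds for the children of the root. Now add the triples v1, v2, v3 one at a time, from the top down. The new parameter $\xi_v$ occurs in all three new labels and in no older one. So a relation involving a new node involves at least two new nodes. Any two new labels are linearly independent, so a relation among all three is (ii). If exactly two are involved, their combination is free of $\xi_v$ and is therefore a nonzero multiple of $X_v$. The relation then needs an older node whose label is proportional to $X_v$. By induction that node is v, which gives (iii).

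*Condition (c).* Let $W=\varphi(W_1,\dots,W_m)$ be as in (c). We may assume that some argument is a copy and that no inert argument has the value ⊤. If $\varphi=g_Z$, then Pr[λ(W) ≠ ⊤] = ℓ/p.

If φ is f or h, then λ(W) ≠ ⊤ iff an affine equation in the parameters holds. This has probability at most 1/p unless the equation is an identity, so suppose that it is an identity. Its linear part is $\sum a_vX_v=0$. Here v ranges over the nodes copied by the arguments, and $a_v$ is the sum of the entries of (1,2,−1), respectively (1,1,1), at the positions holding copies of v.

Suppose that some $a_v$ is 0. Since p ≥ 5, this happens only when φ = f and the copies of v are exactly $W_1$ and $W_3$. The equation then says $2\lambda(W_2)=0$. So $W_2$ is inert with value 0, and W is a copy of v.

Otherwise, by the claim, the arguments are copies of three distinct nodes, and the relation is one of (i)–(iii). The coefficients are all equal in (i) and pairwise distinct in (ii), and exactly two are equal in (iii). There are thus two cases.

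- If φ = h, the nodes are the children of the root, and W is inert.
- If φ = f, the nodes are v1, v2, v3 in some order, and the corresponding permutation of (1,2,−1) is a scalar multiple of (1,2,−1). Both vectors have the sum 2, so the scalar is 1 and the order is v1, v2, v3. Hence W is a copy of v.

This proves (c). By Lemma 4, the width is at least p/ℓ > k−1. ∎

A single binary symbol suffices for a linear lower bound.

**Theorem 6** Let Γ contain a constant a and a symbol f of arity at least 2. For every prime p > 174, there is a tree automaton over Γ with p+2 states whose accepted set has width at least p/174.

*Proof.* Put $Q=\mathbb Z_p\cup\{r,\top\}$, F = Q∖{r} and δ(a) = 0. We display only the first two arguments of f. Any further arguments are required to have the state 0. For $x,z\in\mathbb Z_p$ and c ∈ {5,6,7}, let

$$f(0,0)=1,\qquad f(x,x+1)=x+2,\qquad f(x,x+11)=r,\qquad f(3z-c,\,3z+c)=z .$$

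All other transitions give ⊤. The rules do not conflict, and every state is reached. If f(x,y) ≠ ⊤, then

$$y-x\in\Delta=\{0,1,10,11,12,14\},$$

and x = y is possible only for x = 0.

*The term.* Let t be the complete binary f-tree of depth d with distinct variables at the leaves, and with a in any further argument positions. Label the children of the root ζ and ζ+11. Label the children of every other internal node v by $3X_v-c_v$ and $3X_v+c_v$. Here ζ is uniform in $\mathbb Z_p$, each $c_v$ is uniform in {5,6,7}, and all are independent. Let λ give each variable the label of its leaf.

Then each proper node evaluates to its label, and t evaluates to r. So (a) and (b) hold. The coefficient of ζ in $X_v$ is $3^{|v|-1}$, so $X_v$ is uniform.

*Differences of labels.* We claim that for distinct proper nodes u, v that are not siblings, and any integer b with |b| ≤ 14,

$$\Pr[X_v-X_u\equiv b \pmod p]\le 29/p.\tag{3}$$

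The choices at the j nodes immediately above v, if all are proper, contribute to $X_v$ a sum $\sum_{i<j}\pm3^ic_i$ with fixed signs. This sum is uniform on $3^j$ consecutive integers. It therefore takes any given residue with probability at most $1/p+3^{-j}$.

First let the depths differ. By symmetry assume j = |v|−|u| > 0. If $3^j\not\equiv1\pmod p$, then ζ has a nonzero coefficient in $X_v-X_u$, and the probability is 1/p. Otherwise $3^j>p$. The j choices above v do not affect $X_u$, so conditioning on all other choices bounds the probability by 2/p.

Next let the depths be equal. By symmetry assume that u is to the left of v. For some j ≥ 1, their ancestors j levels higher are siblings, whose labels differ by an integer g with 10 ≤ g ≤ 14. Then $X_v-X_u$ is the residue of the integer

$$D=3^jg+\Sigma_v-\Sigma_u,$$

where $\Sigma_v$ and $\Sigma_u$ are sums as above and $g,\Sigma_v,\Sigma_u$ are independent. Each sum has absolute value at most $7(3^j-1)/2$, so

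$$3\cdot3^j+7\le D\le21\cdot3^j-7 .$$

If $28\cdot3^j\le p$, then 14 < D < p−14 and the probability is 0. Otherwise, conditioning on g and $\Sigma_u$ bounds it by $1/p+3^{-j}<29/p$. This proves (3).

*Condition (c).* We may assume that φ = f and that some argument is a copy. A copy in a position after the second must have the value 0, which has probability 1/p. So assume that all such arguments are inert. The following cases remain.

- One of $W_1,W_2$ is inert and the other is a copy. Then Pr[λ(W) ≠ ⊤] ≤ |Δ|/p = 6/p.
- Both are copies of the same node. Then the probability is at most 1/p.
- They are copies of siblings in reverse order. Then $\lambda(W_2)-\lambda(W_1)$ is the residue of an integer between −14 and −10. This is outside Δ, so λ(W) = ⊤.
- They are copies of siblings in the correct order. If a further argument has a value other than 0, then λ(W) = ⊤. Otherwise W is a copy of the parent, or is inert if the parent is the root.
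- They are copies of any other two nodes. By (3), the probability is at most 6·29/p = 174/p.

Thus (c) holds with ε = 174/p, and Lemma 4 applies. ∎

**Corollary 7** Let $w_\Gamma(n)$ be the largest width of a set accepted by a tree automaton over Γ with at most n states, and let $w^*(n)=\max_\Gamma w_\Gamma(n)$.

1. Every k ≥ 2 is the width of some rational set.
2. If n−1 is a prime ≥ 5, then $n-1\le w^*(n)\le n$, and the maximum over automata with an accepting sink is exactly n−1. As n tends to infinity through all integers, $w^*(n)/n\to1$.
3. If Γ has no symbol of arity at least 2, then $w_\Gamma(n)\le1$. Otherwise $w_\Gamma(n)=\Theta(n)$.

*Proof.* The upper bounds are Proposition 1 and Corollary 3. For 1, use Theorem 5 and Dirichlet's theorem. For 2, take k = p in Theorem 5, and recall that the ratio of consecutive primes tends to 1. For 3, use Theorem 6 and Bertrand's postulate. ∎

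## 5. Inductive inference algorithm for pure logic program

Fix Γ. Let L be an unknown rational set whose minimum automaton has n states, and let m be the size of the largest counter-example received. Trees are stored with shared subtrees.

We use the following result of [9]. From examples and membership queries, Sakakibara's algorithm converges to a linear monadic program for L, and the total time spent on updating conjectures is polynomial in m and n. Apart from the initial empty program, each conjecture transcribes a tree automaton whose states are the distinct rows of the current matrix. Distinct rows belong to inequivalent trees, so there are at most n of them.

Input : The oracles EX and MEMBER of [9], which give examples of P and answer ground queries about P.

Output : A sequence of pure logic programs.

Procedure :

```
LP := ∅;
run the algorithm of [9];
whenever it outputs a conjecture do
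    if the conjecture has changed then
        let (Q, Γ, δ, F) be its tree automaton;
        let S consist of one row label s_q for each state q;
        mark with □ every pair (q, q') with q ∈ F and q' ∉ F;
        while there are an unmarked pair (q, q') and a context
              c = f(s_1,…,□,…,s_k) with all s_j ∈ S such that
              the pair (δ(c·s_q), δ(c·s_q')) has a mark e
            mark (q, q') with e·c;
        let the test for s_q be the set of marks of the pairs (q, q');
        fill in M by running the automaton;
        LP := LP_M;
    output LP;
end.
```

**(Correctness)** Every output has width at most n, and the outputs converge to a pure program computing L.

Indeed, a mark on (q, q′) is a context that leads q to acceptance and q′ to rejection. Conversely, if such a context exists, the pair is eventually marked. This follows by induction on the depth of the hole, after replacing the subtrees beside the path to the hole by their representatives. So the marks form the tests of Corollary 3 for the conjectured automaton. By Theorem 2, each output computes the same set as the corresponding conjecture of [9].

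**(Time complexity)** The total time spent on updating conjectures is polynomial in m and n.

At most n(n−1) pairs are marked, and each new mark extends an earlier one by one level. If α is the largest arity in Γ, then $LP_M$ has at most $(\alpha+1)|\Gamma|\,n^{\alpha+2}$ clauses. Each translation therefore takes time polynomial in the size of the matrix already built. No further queries are made.

## 6. Concluding remarks

We compare these results with MIS and with the algorithm of [9].

(1) For rational sets, theoretical terms need be neither supplied nor invented. Each row of the matrix can be expressed through P and the columns. The resulting terms are linear, although they are deeper than a linear monadic program permits.

(2) Over an alphabet with a symbol of arity at least 2, no method whose conjectures are pure programs of bounded width identifies all rational sets, whatever its oracles and running time. This applies to MIS when it is given only P and a bound on the number of premises.

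(3) Over such an alphabet, one theoretical term already brings the number of premises down to one. This is the standard device of keeping pending goals in a list (cf. [12]). Write ⟨x,y⟩ for f(x,y,a,…,a). Take the fact R(a), the clause $P(x)\leftarrow R(\langle\langle s_q,x\rangle,a\rangle)$ for each q ∈ F, and for each transition $g(q_1,\dots,q_k)=q$ the clause

$$R(\langle\langle s_q,g(x_1,\dots,x_k)\rangle,z\rangle)\leftarrow R(\langle\langle s_{q_1},x_1\rangle,\dots\langle\langle s_{q_k},x_k\rangle,z\rangle\dots\rangle).$$

For k = 0 the body is R(z). Then R holds exactly of the lists of pairs $\langle s_q,t\rangle$ with δ(t) = q. So the increase from one premise to n−1 is caused entirely by removing the last theoretical term.

(4) Our results concern least models. We do not claim that a depth-first Prolog interpreter terminates on $LP_M$.

(5) We have not determined whether n premises, rather than n−1, are ever necessary for an automaton without an accepting sink. We also leave open whether w(L) is computable from an automaton for L.
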